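\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{The Limits of Polynomial Covariate Balancing for the Local Average Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
Heiler (2020) estimates the local average treatment effect (LATE) with weights that exactly balance $K$ power functions of the covariates, and gives conditions for efficiency with fewer than $n^{1/9}$ functions. This paper determines how far that exponent can be raised and what happens beyond it. The covariates have a density on a cube that is bounded above and away from zero, and $K=n^{v+o(1)}$. Under smoothness conditions, efficiency extends to $v$ arbitrarily close to $1/2$. For $1/2<v<1$ exact balance is still attained with probability tending to one, but with nondegenerate noise the estimator is not root-$n$ consistent, even under constant effects. Its target also changes. With one covariate and Lipschitz density $f$ and instrument propensity score $\pi$, the normalized weights concentrate at the endpoints of the support. If $f\pi(1-\pi)$ is strictly smaller at one endpoint and compliers are present there, the ratio of the conditional expectations of the two reduced forms converges to the complier effect at that point. With several covariates, the weights concentrate at the vertices of the cube for all but a vanishing fraction of degrees.
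\end{abstract}

\section{Introduction}
Instruments are often credible only after conditioning on covariates. Balancing methods do this conditioning by reweighting the two instrument groups until chosen moments of the covariates agree. Heiler (2020) develops such a method for the local average treatment effect (LATE). Theorem 4.1 of that paper gives semiparametric efficiency for $K=O(n^v)$ power functions with $v<1/9$, and its Proposition 4.1 suggests that further moments protect against bias. We ask how many moments the method can bear.

Two features of this estimator determine the answer. It balances the instrument groups against each other, and neither is tied to the full sample. Moreover, the scale of the weights is left free, because it cancels in the ratio that defines the LATE. When exact balance becomes hard to achieve, the method can therefore inflate the weights and move both groups to a different population. We show that it does so, and we identify the population.

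A simple experiment illustrates the effect. Let $X_i$ be uniform on $[-1,1]$, let a fair coin assign treatment with full compliance, and let $Y_i(0)=0$ and $Y_i(1)=X_i^2$. The LATE is $1/3$. With $n^{0.49}$ powers of $X_i$ the estimator is efficient. With $n^{0.51}$ powers it converges in probability to $1$. In both cases all included moments are exactly balanced with probability tending to one.

More generally, we prove that $1/2$ is the sharp upper exponent for efficiency in every fixed dimension. For $1/2<v<1$ and a scalar covariate with Lipschitz density $f$ and instrument propensity score $\pi$, we find the exponential growth rate of the weights, including its constant. After normalization the weights leave the interior of the support. Unless there is a tie, they settle at the endpoint where $f\pi(1-\pi)$ is smaller, that is, where comparisons between the instrument groups are scarcer. With several covariates we prove concentration at the vertices for all but a vanishing fraction of degrees.

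The weights are those of Imai and Ratkovic (2014) and Zhao (2019), applied to the instrument. S{\l}oczy\'nski et al.\ (2024) recommend a normalized LATE estimator which, with these weights, coincides with the one studied here. The exponent $1/9$ comes from Hirano et al.\ (2003). Sufficient conditions for the efficiency of related balancing methods are given by Chan et al.\ (2016), Wang and Zubizarreta (2020) and Fan et al.\ (2023). Wang and Zubizarreta allow $K=o(n^{1/2})$ for bases with Euclidean norm uniformly $O(K^{1/2})$, whereas orthonormal power series reach order $K$. For the implicit balancing weights of series imputation, the condition of Han and Ding (2026) amounts to $v<1/3$ for power series. Cattaneo et al.\ (2019) find a first-order bias in two-step estimators with $K$ of order $\sqrt n$. That bias is of order $K/n$, while the shift found here does not vanish.

The closest lower bounds come from approximation theory. A polynomial of degree $p$ that is bounded by one on $n$ equispaced points can be as large as $\exp(cp^2/n)$ near the endpoints (Coppersmith and Rivlin, 1992). Rakhmanov (2007) gives interior bounds, and Kuijlaars (2023) finds the exact exponent for $p$ proportional to $n$. Xu and Zhang (2024) show that least squares on uniform random points is exponentially ill-conditioned for $p=n^v$, $v>1/2$. These results lead one to expect large weights. They do not describe a ratio estimator, for which a common factor in the weights is harmless. To our knowledge, the results on the normalized weights and on the change of target are new. Our proofs borrow the idea of a constrained equilibrium measure from Rakhmanov (1996) and the use of mixtures of arcsine laws from Kuijlaars and Van Assche (1999).

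Sections 2 and 3 set out the model and the estimator. Section 4 contains the main results, Section 5 treats the location of the weights with several covariates, and Section 6 concludes. The proofs are in the Appendix.

\section{Identification and Balancing}
We observe i.i.d.\ data $(Y_i,D_i,Z_i,X_i)$, $i=1,\dots,n$, from a fixed distribution. The instrument $Z_i$ and the treatment $D_i=D_i(Z_i)$ are binary. We maintain the usual conditions (Abadie, 2003; Fr\"olich, 2007):
{\itshape\begin{enumerate}
\item[A.1)] (Exclusion and Independence) $Y_i=Y_i(D_i)$, and $(Y_i(0),Y_i(1),D_i(0),D_i(1))$ is independent of $Z_i$ given $X_i$.
\item[A.2)] (Monotonicity and First Stage) $D_i(1)\geq D_i(0)$ and $\Gamma=E[D_i(1)-D_i(0)]>0$.
\item[A.3)] (Overlap) $\pi(x)=P(Z_i=1|X_i=x)$ is bounded away from zero and one.
\end{enumerate}}
Write $\tau$ for the LATE, $m_z(x)=E[Y_i|X_i=x,Z_i=z]$ and $\mu_z(x)=E[D_i|X_i=x,Z_i=z]$. The complier share at $x$ is $\Gamma(x)=\mu_1(x)-\mu_0(x)$. Where it is positive, the complier effect is $\tau(x)=(m_1(x)-m_0(x))/\Gamma(x)$. Define
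\begin{align*}
R_i=Y_i-\tau D_i,\qquad h_z=m_z-\tau\mu_z,\qquad d=h_1-h_0 .
\end{align*}
Then $d(x)=\Gamma(x)(\tau(x)-\tau)$ where $\Gamma(x)>0$, and $\tau$ is identified by $E[d(X_i)]=0$. With $s_i=2Z_i-1$, the true weights $w_i^0=Z_i/\pi(X_i)+(1-Z_i)/(1-\pi(X_i))$ have the balancing property $E[s_iw_i^0|X_i]=0$.

\section{The Balancing Estimator}
Let $\Pol_p$ be the polynomials of total degree at most $p$ in $r$ variables, and $K=\dim\Pol_p$. Up to an additive constant in the objective, the tailored loss problem of Heiler (2020) for the log-odds is
\begin{align}\label{eq:loss}
\hat g=\arg\max_{g\in\Pol_p}\ \frac1n\sum_{i=1}^n\big(s_ig(X_i)-e^{-s_ig(X_i)}\big).
\end{align}
The inverse probability weights are $w_i=1+e^{-s_i\hat g(X_i)}$. The first order condition is
\begin{align}\label{eq:bal}
\sum_{i=1}^ns_iw_ig(X_i)=0\qquad\text{for all }g\in\Pol_p .
\end{align}
The estimator is $\hat\tau=\hat\Delta/\hat\Gamma$, with $\hat\Delta=n^{-1}\sum_is_iw_iY_i$ and $\hat\Gamma=n^{-1}\sum_is_iw_iD_i$. We set $\hat\tau=\infty$ if it is undefined. Let $W=\sum_iw_i$ and $\omega_i=2w_i/W$. The normalized weights $\omega_i$ sum to one in each instrument group and give the same estimator. They are measurable with respect to $\F=\sigma(X_i,Z_i:i\leq n)$. We impose:
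{\itshape\begin{enumerate}
\item[B.1)] $X_i$ has a density $f$ on $[-1,1]^r$ that is bounded above and away from zero.
\item[B.2)] $m_z$ and $\mu_z$ are continuous, and $E[Y_i^4|X_i,Z_i]$ is bounded.
\item[B.3)] The degree $p$ is deterministic and $K=n^{v+o(1)}$.
\end{enumerate}}

\section{Statistical Properties of the Balancing Estimator}
\subsection{Bias and the Change of Target}
Heiler (2020) measures bias through the ratio of the expectations of $\hat\Delta$ and $\hat\Gamma$. Our main result gives the limit of this ratio conditional on the design. Put $\lambda(x)=f(x)\pi(x)(1-\pi(x))$.

\begin{theorem}[Escape to the Boundary]\label{th:scalar}
Assume A.1--A.3 and B.1--B.3 with $r=1$ and $1/2<v<1$, and let $f$ and $\pi$ be Lipschitz. Then \eqref{eq:loss} has a unique solution with probability tending to one, and the following hold.
\begin{enumerate}
\item The total weight satisfies
\[
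\ln W=(1+o_p(1))\frac{K^2}{8n\min\{\lambda(-1),\lambda(1)\}}.
\]
\item $\sum_i\omega_i(1-X_i^2)\pto0$. If $d(-1)d(1)>0$, then $\hat\tau$ is inconsistent.
\item If $\lambda$ is strictly smaller at one endpoint $x^*$ than at the other, then $\sum_i\omega_i|X_i-x^*|\pto0$. If also $\Gamma(x^*)>0$, then
\[
\frac{E[\hat\Delta|\F]}{E[\hat\Gamma|\F]}\pto\tau(x^*),
\]
and $\hat\tau$ is inconsistent whenever $\tau(x^*)\neq\tau$.
\end{enumerate}
\end{theorem}

In the example of the introduction, $\hat\tau=\sum_iZ_i\omega_iX_i^2$, so part 2 gives $\hat\tau\pto1$.

The mechanism is as follows. Every weight is at least one, including that of the outermost unit. Offsetting this unit requires polynomial extrapolation from other units, and positivity of the weights requires their instrument values to alternate. The local frequency of alternations is $2n\lambda(x)$. The offsetting weights are exponentially large and dominate the sample. The main step of the proof shows that almost all of their mass stays near the endpoint.

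\subsection{Variance and Effective Sample Size}
Under constant complier effects a change of population causes no bias. The root-$n$ rate is lost nevertheless.

\begin{theorem}[Loss of the Parametric Rate]\label{th:var}
Assume A.1--A.3 and B.1--B.3 with any $r\geq1$ and $1/2<v<1$. Then \eqref{eq:loss} has a unique solution with probability tending to one, and $n\sum_i\omega_i^2\pto\infty$. If $V[R_i|X_i,Z_i]$ is bounded away from zero, then $\sqrt n(\hat\tau-\tau)$ is not bounded in probability.
\end{theorem}

The theorem applies to every distribution that satisfies its assumptions. These include randomized instruments with constant effects and polynomial regression functions, as in Proposition 4.1 of Heiler (2020).

\subsection{Nonparametric Estimation below the Threshold}
The next result shows that the exponent $1/2$ in Theorems \ref{th:scalar} and \ref{th:var} cannot be lowered.

\begin{theorem}[Efficiency]\label{th:eff}
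Assume A.1--A.3 and B.1--B.3. Let $m_z,\mu_z\in C^1$ and $\pi\in C^q$ for an integer $q>r$. If $r/(2q+2)<v<1/2$, then
\[
\sqrt n(\hat\tau-\tau)=\frac1{\Gamma\sqrt n}\sum_{i=1}^n\big(s_iw_i^0(R_i-h_{Z_i}(X_i))+d(X_i)\big)+o_p(1).
\]
Hence $\hat\tau$ is asymptotically normal and attains the efficiency bound of Fr\"olich (2007).
\end{theorem}

Thus $1/9$ can be replaced by $1/2$ and by no larger exponent, and $q\geq7r$ can be replaced by $q>r$. Our lower limit on $v$ is larger than the one stated by Heiler (2020), and we make no claim about slower growth.

\section{Extensions}
\subsection{Several Covariates}
On the cube, $1-\|x\|^2/r$ is nonnegative and vanishes only at the vertices.

\begin{theorem}[Escape to the Vertices]\label{th:vertex}
Assume A.1--A.3 and B.1--B.3 with any $r\geq1$ and $1/2<v<1$. There are deterministic sets $\mathcal G_n\subset\{p,\dots,2p\}$ with $|\mathcal G_n|/(p+1)\to1$ such that, for every sequence of degrees chosen from $\mathcal G_n$,
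\[
\sum_i\omega_i\big(1-\|X_i\|^2/r\big)\pto0 .
\]
If $d$ has the same strict sign at all vertices, $\hat\tau$ is inconsistent along every such sequence.
\end{theorem}

The sign condition holds, for example, if $\tau(x)=\|x\|^2$ and $\Gamma(x)>0$ everywhere.

\subsection{Balancing against the Full Sample}
Inverse probability tilting (Graham et al., 2012) matches each group to the full sample. Its weights satisfy \eqref{eq:bal}, are at least one, and sum to $2n$. By Lemma \ref{le:large}, no such weights exist with probability tending to one when $1/2<v<1$. That method therefore reveals the problem by having no solution, while \eqref{eq:loss} returns exactly balanced weights.

\section{Concluding Remarks}
Exact balance between instrument groups does not ensure that the weighted sample represents the population of interest. With power series, the distinction matters once the number of moments grows like a power of $n$ above $1/2$. It is therefore worth reporting $W/(2n)$, which is close to one for the true weights, and comparing the weighted groups with the unweighted sample.

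Several questions remain open. We have not treated $v=1/2$ or other bases such as splines. We do not know whether the exceptional degrees in Theorem \ref{th:vertex} can be removed for $r\geq2$. Finally, we have not shown that the sampling noise in $\hat\tau$ vanishes above the threshold. This is why part 3 of Theorem \ref{th:scalar} gives the limit of the ratio of conditional expectations and asserts only inconsistency for $\hat\tau$ itself.

\appendix
\section{Proofs}
Constants $c,C>0$ do not depend on $n$. Statements about the sample hold on events whose probability tends to one, and $o(\cdot)$ terms are deterministic on these events. Sup norms are taken over the cube, and $T_j$ is the Chebyshev polynomial. We use the classical inequalities of Markov, Bernstein, Bernstein--Walsh and Jackson. Except in Section \ref{sec:eff}, we assume $1/2<v<1$ and put
\[
\kappa=pn^{-1/r},\qquad N=p\kappa,\qquad a=\sqrt\kappa,\qquad L(g)=\max\{0,\max_i(-s_ig(X_i))\}.
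\]
Both $1/\kappa$ and $N$ grow like positive powers of $n$.

\subsection{Preliminary Lemmas}
\begin{lemma}\label{le:norm}
For all $g\in\Pol_{2p}$ and $x\in[-1,1]^r$:
\begin{enumerate}
\item[(a)] $|g(x)|\leq(1+o(1))L(g)$ if $\max_l|x_l|\leq1-a$;
\item[(b)] $|g(x)|\leq\exp(o(N/\ln^2n))L(g)$ if $\min_l|x_l|\leq1-a$;
\item[(c)] $|g(x)|\leq\exp(CN\ln^4n)L(g)$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} Every axis-parallel box in the cube with volume at least $\ln^2n/n$ contains units of both signs $s_i$. Indeed, it contains a dyadic box with at least $4^{-r}$ times its volume. There are at most $n^C$ such dyadic boxes, and each misses a sign with probability at most $2e^{-c\ln^2n}$.

Let $F$ be univariate, of degree at most $3p$, and divisible by $(1-y^2)^k$ with $k\geq1$. We claim
\begin{align}\label{eq:markov}
\|F'\|_\infty\leq C(p^2/k)\|F\|_\infty .
\end{align}
Markov's inequality gives $\|F^{(k)}\|_\infty\leq(3p)^{2k}\|F\|_\infty/k!$. By Taylor's formula, at distance $t$ from an endpoint we have $|F'|\leq(k/t)(9e^2p^2t/k^2)^k\|F\|_\infty$. This proves the claim for $t\leq k^2/(18e^2p^2)$. Elsewhere use Bernstein's inequality $|F'(y)|\leq3p(1-y^2)^{-1/2}\|F\|_\infty$.

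Take univariate polynomials $\vartheta_l$ of degree at most $p$, with values in $[0,1]$ on $[-1,1]$ and divisible by $(1-y^2)^{k_l}$. Suppose that
\begin{align}\label{eq:vol}
\textstyle\prod_{l=1}^r(k_l/N)\geq\ln^{r+2}n .
\end{align}
Let $F(y)=g(y)\prod_l\vartheta_l(y_l)$. Choose a box with sides $k_l/(p^2\ln n)$ that contains a maximizer of $|F|$. By \eqref{eq:markov}, $F$ varies on it by at most $C\|F\|_\infty/\ln n$. By \eqref{eq:vol}, it contains units of both signs. Hence $\|F\|_\infty\leq(1+o(1))L(g)$.

We use two kinds of factors. If $|x_l|\leq1-a$, the centered factor is $(1+y)^j(1-y)^{p-j}$ divided by its maximum, where $u=(1+x_l)/2$ and $j=\lceil pu\rceil$. It has $k_l\geq pa/4=N\kappa^{-1/2}/4$. Bounding the binary Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
-\ln\vartheta_l(x_l)\leq\frac{p(j/p-u)^2}{u(1-u)}\leq\frac4{pa}=o(1).
\]
The uncentered factor is $(1-y^2)^k$. For univariate $h$ of degree at most $2p$, Markov's inequality gives
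\[
\|h\|_\infty\leq2\sup_{|y|\leq1-1/(8p^2)}|h(y)|\leq2(8p^2)^k\|(1-y^2)^kh\|_\infty ,
\]
so this factor can be removed at cost $\exp(Ck\ln n)$. For (a), center all factors. For (b), center one and take $k=\lceil N\kappa^{1/(2r)}\rceil$ in the others. For (c), take $k=\lceil N\ln^3n\rceil$ in all. In each case \eqref{eq:vol} holds. \hfill$\square$

\medskip
By (c), the objective in \eqref{eq:loss} is strictly concave. It is also at most $\|g\|_\infty-e^{L(g)}/n$, which by (c) tends to $-\infty$ as $\|g\|_\infty\to\infty$. This proves existence and uniqueness for every degree up to $2p$.

Let $\Lambda_j$ be the minimum of $\sum_iv_i$ over all vectors with $v_i\geq1$ that balance $\Pol_j$ in the sense of \eqref{eq:bal}. It is nondecreasing in $j$.

\begin{lemma}\label{le:large}
$\ln\Lambda_{p-2}\geq cN/\ln^2n$.
\end{lemma}

\noindent\textit{Proof.} Put $\ell(x)=\sum_l(1+x_l)$ and $t=\kappa^2/\ln^4n$. The expected numbers of units in $\{\ell\leq t\}$ and in $\{\ell\leq2t\}$ are of order $nt^r=(N/\ln^4n)^r\to\infty$. So the first set contains a unit, and the second contains fewer than $\dim\Pol_m$ units for $m=\lceil CN/\ln^4n\rceil$. Let $i_0$ be the smallest index in the first set. As a function of the other units, choose $Q\in\Pol_m$ with $\|Q\|_\infty=1$ that vanishes at all other units in the second set.

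The inequality of Brudnyi and Ganzburg (1973) states that $\|Q\|_\infty\leq(4r2^r/|A|)^m\sup_A|Q|$ for every measurable subset $A$ of the cube. Thus $\{|Q|\leq n^{-2m}\}$ has volume $O(n^{-2})$. Given $i_0$ and the other units, $X_{i_0}$ has density at most $Ct^{-r}\leq Cn$. Hence $|Q(X_{i_0})|\geq n^{-2m}$ with probability tending to one.

Let $g=Q\cdot T_{p-2-m}\big((\ell-r-t)/(r-t)\big)$. Then $|g(X_i)|\leq1$ for $i\neq i_0$, while
\[
\ln|g(X_{i_0})|\geq cp\sqrt t-2m\ln n-\ln2\geq c'N/\ln^2n .
\]
Balancing $g$ with $v_{i_0}\geq1$ forces $\sum_iv_i\geq|g(X_{i_0})|$. \hfill$\square$

\medskip
Write $L=L(\hat g)$. Since $\Lambda_p\leq W\leq n(1+e^L)$, we have $L/\ln n\to\infty$. Call unit $i$ \emph{heavy} if $-s_i\hat g(X_i)\geq L-2\ln n$. Then
\begin{align}\label{eq:heavy}
\sum_{i\text{ not heavy}}w_i\leq n+\frac Wn\leq\frac{2W}n,\qquad\sum_iw_i|\hat g(X_i)|\leq2WL .
\end{align}
The second bound follows from \eqref{eq:bal} with $g=\hat g$, because the positive and negative terms of that sum have equal mass.

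\begin{lemma}\label{le:stat}
(a) Suppose $\sum_i\omega_i\operatorname{dist}(X_i,\mathcal V)\pto0$ for a finite set $\mathcal V$ on which $d$ has one strict sign. Then $\hat\tau$ is inconsistent. (b) Suppose $n\sum_i\omega_i^2\pto\infty$ and $V[R_i|X_i,Z_i]\geq c$. Then $\sqrt n(\hat\tau-\tau)$ is not bounded in probability.
\end{lemma}

\noindent\textit{Proof.} Let $A=\sum_is_i\omega_iR_i$. Since $|\sum_is_i\omega_iD_i|\leq1$, we have $|\hat\tau-\tau|\geq|A|$. Given $\F$, the variable $A$ has variance at most $C\sum_i\omega_i^2\leq2C$ and mean
\[
\sum_iZ_i\omega_id(X_i)+\sum_is_i\omega_ih_0(X_i).
\]
The second sum tends to zero by \eqref{eq:bal} and Weierstrass' theorem. In case (a) the first is bounded away from zero, and Cantelli's inequality gives $P(|A|\geq c\,|\F)\geq c$. In case (b), conditional independence and B.2 give $E[A^4|\F]\leq CE[A^2|\F]^2$. The Paley--Zygmund inequality then gives $P(A^2\geq c\sum_i\omega_i^2\,|\F)\geq c$. \hfill$\square$

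\subsection{Proof of Theorem \ref{th:scalar}}
Here $\kappa=p/n$ and $N=p^2/n$. We may assume that all spacings between the $X_i$ exceed $n^{-3}$ and that the extreme observations lie within $\ln n/n$ of the endpoints.

\subsubsection{Alternations and a Comparison Measure}
A \emph{switch} is the midpoint of two adjacent observations with opposite signs. The number $S(J)$ of switches in an interval $J$ satisfies, uniformly in $J$,
\begin{align}\label{eq:switch}
\Big|S(J)-2n\int_J\lambda\Big|\leq C\big(1+\sqrt{n|J|}\big)\ln n .
\end{align}
To see this, condition on the covariates. The switch indicators are one-dependent, with means $2\pi(1-\pi)(X_{(j)})+O(X_{(j+1)}-X_{(j)})$. Apply Hoeffding's inequality to even and odd $j$ separately, with a union bound over ranges of indices. Then apply Bernstein's probability inequality to the count of $X_i\in J$ and to $\sum_{X_i\in J}\pi(1-\pi)(X_i)$, for intervals with endpoints on a grid of mesh $1/n$.

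Put $\alpha_\pm=1/(32n^2\lambda(\pm1)^2)$ and $A_\pm=\alpha_\pm p^2\asymp\kappa^2$. Let $\nu_t$ be the arcsine law on $I_t=[-1+\alpha_-t^2,1-\alpha_+t^2]$, and let $\nu=\int_0^p\nu_t\,dt$. Integration over $t$ shows that the density of $\nu$ at $x=-1+y$, $0<y\leq1$, is
\begin{align}\label{eq:dens}
(1+O(y+\kappa^2))\,2n\lambda(x)\,\frac{\arcsin\min\{1,\sqrt{A_-/y}\}}{\arcsin1}.
\end{align}
Its ratio to $2n\lambda(x)$ is $1+O(\kappa^2)$ for $y\leq A_-$ and at most $1+O(\kappa^2)$ for $y\leq2A_-$. For $y\geq2A_-$ the ratio is at most $(1+Cy)\sqrt{A_-/y}\leq3/4$. The right half of the interval is analogous. Set $B=C(\sqrt N\ln n+N\kappa^2)$, so that $B\ln n=o(N)$. Splitting $J$ at $-1+2A_-$ and $1-2A_+$ and using \eqref{eq:switch} gives
\begin{align}\label{eq:supply}
S(J)\geq\nu(J)-B\ \text{ for all }J,\qquad|S(J)-\nu(J)|\leq B\ \text{ for }J\subset[-1,-1+A_-].
\end{align}
The formula for the logarithmic potential of an arcsine law gives $\int\ln|x-y|\,d\nu(y)=U+G(x)$, where $U$ does not depend on $x$ and
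\[
G(x)=\int_0^p\operatorname{arcosh}\Big(1+\frac{2\operatorname{dist}(x,I_t)}{|I_t|}\Big)dt=(1+o(1))\int_0^p\sqrt{2\operatorname{dist}(x,I_t)}\,dt .
\]
Thus $G$ vanishes on $I_p$, increases toward each endpoint, and satisfies
\begin{align}\label{eq:G}
G(\pm1)=(1+o(1))\frac{N}{8\lambda(\pm1)},\qquad G(-1+\ln n/n)=G(-1)-o(N).
\end{align}
Call a finite set $\mathcal Y\subset[-1,1]$ \emph{close to} $\nu$ if its counting function is uniformly within $O(B)$ of $V(x)=\nu([-1,x])$. For such a set, uniformly on $[-1,1]$,
\begin{align}\label{eq:pot}
\sum_{y\in\mathcal Y}\ln\max\{|x-y|,n^{-4}\}=U+G(x)+o(N).
\end{align}
Indeed, the summand has sup norm and total variation $O(\ln n)$ in $y$, so integration by parts replaces the sum by an integral with error $O(B\ln n)$. The truncation changes the integral by $O(pn^{-2})$, because $\nu(J)\leq Cp|J|^{1/2}$.

\subsubsection{Growth of the Weights}
For the lower bound, use the version of $\nu$ with $\alpha_+=0$. Then \eqref{eq:pot}, the second part of \eqref{eq:supply} and the statements in \eqref{eq:G} about $-1$ remain valid, and $G=0$ on $[-1+A_-,1]$. Take all switches in $[-1,-1+A_-]$. Add points of $(-1+A_-,1]$ at equally spaced quantiles of the restriction of $\nu$, to obtain a set $\mathcal Y$ of $p$ points that is close to $\nu$.

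For a suitable sign, $Q(x)=\pm\prod_{y\in\mathcal Y}(x-y)$ satisfies $s_iQ(X_i)>0$ whenever $X_i\leq-1+A_-$. By \eqref{eq:pot}, $|Q(X_i)|\leq e^{U+o(N)}$ at all other units, while $|Q(X_{(1)})|\geq e^{U+G(-1)-o(N)}$. Balancing $Q$ therefore gives $\ln W\geq G(-1)-o(N)$. The same argument applies at $+1$.

For the upper bound, return to the original $\nu$ and scan the switches from left to right. Retain the current switch $y$ if the number retained so far is at most $V(y)+2B$. Otherwise discard both $y$ and the next switch. The retained count $\tilde S(x)$ is at most $V(x)+2B+1$. Before the first discard it is at least $V(x)-B$. Afterwards, if the latest discarded pair starts at $y\leq x$, then by \eqref{eq:supply}
\[
\tilde S(x)\geq V(y)+2B+S((y,x])-1\geq V(x)+B-1 .
\]
Discards do occur, since $S([-1,1])\asymp n$. Hence at least $p+2$ switches are retained. The observations immediately to their left have alternating signs, because switches are discarded in pairs.

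Fix a unit $i$. If $X_i$ is not in this set of observations, add it and delete a neighbor of the same sign if there is one. The result is an alternating set $\mathcal Y\ni X_i$ that is close to $\nu$ and has at least $p+2$ points. The divided difference on $\mathcal Y$ annihilates $\Pol_p$, and its coefficients alternate in sign. Thus
\[
\sum_{X_j\in\mathcal Y}\gamma_js_jg(X_j)=0\quad(g\in\Pol_p),\qquad\gamma_j=\prod_{y\in\mathcal Y\setminus\{X_j\}}|X_j-y|^{-1}=e^{-U-G(X_j)+o(N)} .
\]
Solving for the term $i$ and using $G\geq0$ gives, uniformly in $i$,
\begin{align}\label{eq:env}
s_i\hat g(X_i)\leq Le^{G(X_i)+o(N)} .
\end{align}
Units with $s_i\hat g(X_i)>0$ have $w_i\leq2$. So \eqref{eq:bal} with $g=\hat g$ gives $Le^L\leq2nLe^{\max G+o(N)}$. Together with $W\leq n(1+e^L)$ and \eqref{eq:G}, this proves part 1.

\subsubsection{Two Further Balance Conditions}
The polynomials $x\hat g$ and $x^2\hat g$ need not lie in $\Pol_p$. We show that they are nevertheless approximately balanced:
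\begin{align}\label{eq:key}
\sum_is_iw_iX_i^{l+1}\hat g(X_i)=o(WL),\qquad l=0,1 .
\end{align}
Put $b=1-a$ and $y=x/b$, and expand $\hat g(x)=\sum_{j=0}^pc_jT_j(y)$. For a sequence $\xi=(\xi_j)$ define
\[
H[\xi](x)=\frac12\sum_{j=1}^p\xi_jc_j\big(T_{j-1}(y)-T_{j+1}(y)\big).
\]
Then $y\hat g+H[1]=c_0y+\sum_{j\geq1}c_jT_{j-1}(y)$ has degree at most $p-1$. By \eqref{eq:bal}, it suffices to show that $\sum_is_iw_iX_i^lH[1](X_i)=o(WL)$.

By Lemma \ref{le:norm}(a), the cosine polynomial $\hat g(b\cos\theta)$ is bounded by $(1+o(1))L$. The $L^1$ bound for the Dirichlet kernel shows that all partial sums of $\sum_jc_je^{\mathrm ij\theta}$ are $O(L\ln p)$. If $\xi$ is monotone on a range of indices and zero elsewhere, Abel summation gives
\begin{align}\label{eq:abel}
\Big|\sum_j\xi_jc_je^{\mathrm ij\theta}\Big|\leq C\max_j|\xi_j|\,L\ln p .
\end{align}
For $y=\cos\theta$ we have $H[\xi]=\sin\theta\sum_j\xi_jc_j\sin j\theta$. For $y=\pm\cosh t$ with $t>0$ we have
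\[
H[1](x)=\mp\sinh t\,\Big(\hat g(x)-\sum_{j=0}^pc_j(\pm1)^je^{-jt}\Big).
\]
Applying \eqref{eq:abel} in both cases gives
\begin{align}\label{eq:H}
|H[1](x)|\leq|1-y^2|^{1/2}\big(|\hat g(x)|+CL\ln p\big),\qquad|x|\leq1 .
\end{align}
Now let $u=\lceil a^{-1/4}\rceil$, $k=\lceil p\sqrt a\rceil$ and $\chi(x)=(1-x^{2u})^k$. This cutoff has degree $2uk=O(pa^{1/4})$ and values in $[0,1]$. For $|x|\leq1-a^{1/8}$ we have $1-\chi\leq k\exp(-2a^{-1/8})\leq1/n$. For $b\leq|x|\leq1$ we have $\chi\leq(4a^{3/4})^k$. Put $j_0=p-2uk-2$ and
\[
\xi^1_j=j/p,\qquad\xi^2_j=(1-j/p)1\{j>j_0\},\qquad\xi^3_j=(1-j/p)1\{j\leq j_0\}.
\]
Then
\[
H[1]=(1-\chi)H[1]+\chi H[\xi^1]+\chi H[\xi^2]+\chi H[\xi^3].
\]
We bound the contribution of each term to $\sum_is_iw_iX_i^lH[1](X_i)$.

For the first term, $(1-\chi)|1-y^2|^{1/2}=O(a^{1/16})$ on $[-1,1]$. By \eqref{eq:H} and \eqref{eq:heavy}, it contributes $O(a^{1/16}WL\ln p)=o(WL)$. The last term contributes zero, since $x^l\chi H[\xi^3]\in\Pol_p$.

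Consider the two middle terms on $[-b,b]$. By \eqref{eq:abel}, $|H[\xi^2]|=O(a^{1/4}L\ln p)=o(L)$. Moreover, $H[\xi^1]=-p^{-1}\sin\theta\,\partial_\theta\hat g(b\cos\theta)$. The Bernstein--Szeg\H{o} inequality states that $(F'/p)^2+F^2\leq\sup F^2$ for real trigonometric polynomials $F$ of degree at most $p$. It gives
\[
H[\xi^1](x)^2\leq(1+o(1))L^2-\hat g(x)^2 .
\]
So $H[\xi^1]$ is $o(L)$ at heavy units and $O(L)$ throughout $[-b,b]$. By \eqref{eq:heavy}, the units in $[-b,b]$ contribute $o(WL)$.

Finally, for $b<|x|\leq1$ the Bernstein--Walsh inequality bounds $H[\xi^1]$ and $H[\xi^2]$ by $CLe^{Cp\sqrt a}$. After multiplication by $\chi$ they are $o(L)$. This proves \eqref{eq:key}.

\subsubsection{Location of the Weights}
Let $Q$ be a fixed polynomial of degree at most two that is nonnegative on $[-1,1]$. By \eqref{eq:bal} and \eqref{eq:key}, $\sum_iw_iQ(X_i)s_i\hat g(X_i)=o(WL)$. Hence
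\begin{align}\label{eq:Q}
(L-2\ln n)\sum_{i\text{ heavy}}w_iQ(X_i)\leq o(WL)+\sum_{i:\,s_i\hat g(X_i)>0}w_iQ(X_i)|\hat g(X_i)| .
\end{align}
All weights in the last sum are at most two.

Take $Q=1-x^2$. In the last sum, units with $|X_i|\leq b$ contribute $O(nL)$ by Lemma \ref{le:norm}(a). The others contribute at most $4aWL$ by \eqref{eq:heavy}. Both amounts are $o(WL)$, so \eqref{eq:Q} and \eqref{eq:heavy} give $\sum_i\omega_i(1-X_i^2)=o(1)$.

For part 3, suppose by symmetry that $x^*=-1$ and take $Q=1+x$. Units with $X_i<-b$ contribute at most $2aWL$. For the others $G(X_i)\leq G(1)$, because $-b\in I_p$. By \eqref{eq:env} they contribute at most $4nLe^{G(1)+o(N)}$. This is $o(WL)$ by part 1, since $G(-1)-G(1)\geq cN$. Thus $\sum_i\omega_i|X_i-x^*|=o(1)$.

The normalized weights sum to one in each group, so by continuity
\[
\frac{E[\hat\Delta|\F]}{E[\hat\Gamma|\F]}=\frac{\sum_is_i\omega_im_{Z_i}(X_i)}{\sum_is_i\omega_i\mu_{Z_i}(X_i)}\pto\tau(x^*).
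\]
Both inconsistency statements follow from Lemma \ref{le:stat}(a). \hfill$\square$

\subsection{Proof of Theorem \ref{th:var}}
We show that at least half of the total weight sits on $o_p(n)$ units. Let $\mathcal Z$ be the zero set of $\hat g$ in the cube. It is nonempty, since otherwise one group would have weights at most two and $W\leq4n$. For a constant $\varrho$ define
\[
\varphi(x)=\operatorname{sign}(\hat g(x))\min\{1,p\operatorname{dist}(x,\mathcal Z)/\varrho\}.
\]
This function is Lipschitz with constant $p/\varrho$. By Jackson's theorem it is within $C/\varrho$ of $\Pol_p$, so $|\sum_is_iw_i\varphi(X_i)|\leq CW/\varrho$. For heavy units, $-s_i\varphi(X_i)=|\varphi(X_i)|$. Let $\mathcal H$ be the set of heavy units within distance $\varrho/p$ of $\mathcal Z$. By \eqref{eq:heavy}, we can fix $\varrho$ so large that $\sum_{i\in\mathcal H}\omega_i\geq1$.

Fix a small $\varepsilon>0$. Divide the cube into cells of side $1/p$, and each cell into $M^r$ equal subcells. For fixed $M$, a Chernoff bound shows that every subcell holds at most $Cn/(Mp)^r$ units, with $C$ independent of $M$. Consider a cell inside $[-1+\varepsilon,1-\varepsilon]^r$ that has center $x_0$ and contains a unit of $\mathcal H$. Put $F(u)=\hat g(x_0+u/p)/L$. By Lemma \ref{le:norm}(a) and the Bernstein--Walsh inequality in each variable, these functions are uniformly bounded on each compact subset of $\mathbb C^r$. Each has a real zero with $\|u\|\leq\varrho+\sqrt r$.

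We claim that there are $M$ and $\gamma>0$ such that, for large $n$ and every such $F$, the set $\{|F^2-1|\leq\gamma\}$ meets at most $\varepsilon M^r$ subcells. Otherwise there are counterexamples with $M,n\to\infty$ and $\gamma\to0$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $F_\infty$ that has a zero. Then $F_\infty^2-1$ is not identically zero, so its real zero set in the rescaled cell is compact and has measure zero. The offending subcells eventually lie in any given neighborhood of this set, a contradiction.

Heavy units in such a cell have $F^2=1+o(1)$. The cells not inside $[-1+\varepsilon,1-\varepsilon]^r$ hold $O(\varepsilon n)$ units in total. Hence $|\mathcal H|\leq C\varepsilon n$. As $\varepsilon$ is arbitrary, $|\mathcal H|=o_p(n)$. The Cauchy--Schwarz inequality gives $\sum_i\omega_i^2\geq1/|\mathcal H|$, and Lemma \ref{le:stat}(b) completes the proof. \hfill$\square$

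\subsection{Proof of Theorem \ref{th:eff}}\label{sec:eff}
Write $\En$ for the sample mean and $\|\cdot\|_n$ for the empirical $L^2$ norm. Let $\eta=\ln(\pi/(1-\pi))$ and $u_i=e^{-s_i\eta(X_i)}=w_i^0-1$. Then $E[u_i|X_i]=1$. Choose $\eta_p\in\Pol_p$ with $\|\eta-\eta_p\|_\infty=O(p^{-q})$.

\subsubsection{Expansion of the Log-odds}
Let $\phi$ be a basis of $\Pol_p$ with $E[\phi\phi']=I$, and put $k(x)=\|\phi(x)\|^2=\sup_{g\in\Pol_p}g(x)^2/E[g^2]$. The standard bounds for Legendre polynomials give $k(x)\leq C\prod_l\min\{p^2,p(1-x_l^2)^{-1/2}\}$. Therefore
\[
\|k\|_\infty\leq CK^2,\qquad E[k^2]\leq CK^2\ln^rn .
\]
By the matrix Bernstein inequality, $\En[\phi\phi']$ and $\Sigma=\En[u\phi\phi']$ are $I+o_p(1)$ in operator norm. In particular $\|\En[\phi h]\|\leq2\|h\|_n$ for every $h$.

Put $\beta=\En[sw^0\phi]=O_p(\sqrt{K/n})$ and $\ell=\phi'\beta$. Hoeffding's inequality given the covariates yields $\ell(X_i)^2\leq Ck(X_i)\ln n/n$ for all $i$. With $\rho=p^{-q}+K\ln^{r+1}n/n$, it follows that $\max_i|\ell(X_i)|=o_p(1)$ and $\|\ell^2\|_n=O_p(\rho)$.

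Next, $(\Sigma-I)\beta=n^{-2}\sum_{i,j}(u_i\phi_i\phi_i'-I)s_jw_j^0\phi_j$, where $\phi_i=\phi(X_i)$. Both factors have mean zero, so the off-diagonal part has second moment at most $Cn^{-2}E[k^2]$. The diagonal part has norm at most $Cn^{-1}(\|k\|_n+\|\beta\|)$. Hence $(\Sigma-I)\beta=O_p(\rho)$.

By Taylor's formula, the gradient of the objective \eqref{eq:loss} at $\eta_p+\ell$ is
\[
(I-\Sigma)\beta+O(p^{-q}+\|\ell^2\|_n)=O_p(\rho).
\]
Since $q>r$ and $v<1/2$, we have $K\rho\to0$. A change of order $\rho$ in the coefficients therefore changes the log-odds uniformly by $o(1)$, and the negative Hessian stays above $I/2$. By concavity, $\hat g$ exists and its coefficients are within $O_p(\rho)$ of those of $\eta_p+\ell$. For $\zeta=\hat g-\eta$ we obtain
\[
\max_i|\zeta(X_i)|=o_p(1),\qquad\|\zeta-\ell\|_n=O_p(\rho),\qquad\|\zeta\|_n^2=o_p(n^{-1/2}).
\]
The last bound uses $K/n=o(n^{-1/2})$ and $p^{-2q}\leq p^{-q-1}=o(n^{-1/2})$.

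\subsubsection{Expansion of the Estimator}
Let $\bar h=(1-\pi)h_1+\pi h_0$, so that $h_Z=\bar h+sd/w^0$. Then
\[
\hat\Delta-\tau\hat\Gamma=\En[sw(R-h_Z)]+\En[dw/w^0]+\En[sw\bar h].
\]
Since $\max_i|w_i-w_i^0|=o_p(1)$, conditioning on $\F$ shows that the first term equals $\En[sw^0(R-h_Z)]+o_p(n^{-1/2})$.

For the second term, $w/w^0=1-(Z-\pi)\zeta+O(\zeta^2)$. Write $\zeta=(\hat g-\eta_p)+(\eta_p-\eta)$. The first part has coefficient norm $O_p(\sqrt{K/n}+\rho)=o_p(n^{-1/4})$, and $\En[(Z-\pi)d\phi]=O_p(\sqrt{K/n})=o_p(n^{-1/4})$. The second part is deterministic and uniformly $o(1)$. Hence $\En[dw/w^0]=\En[d]+o_p(n^{-1/2})$.

In the third term, balance lets us replace $\bar h$ by a deterministic approximation error $\epsilon$ with $\|\epsilon\|_\infty=O(1/p)$. Using $sw=sw^0-u\zeta+O(\zeta^2)$,
\[
\En[sw\epsilon]=\En[sw^0\epsilon]-E[\epsilon\phi]'\beta-\big(\En[u\epsilon\phi]-E[\epsilon\phi]\big)'\beta+O_p(\rho/p)+o_p(n^{-1/2}).
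\]
The first two terms have mean zero and variance $O(1/(np^2))$. The third is $O_p(K/n)$, and $\rho/p=o(n^{-1/2})$. So the whole expression is $o_p(n^{-1/2})$. Finally, $\hat\Gamma\pto\Gamma$ because $\max_i|w_i-w_i^0|=o_p(1)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:vertex}}
All bounds are uniform over degrees $j\in\{p,\dots,2p\}$. Let $w$ be the weights at degree $j$, with total $W_j$. We first show that $W_j$ is nearly minimal. Let $v$ attain $\Lambda_j$ and put $\psi(u)=u\ln u-u$. By convexity and balance,
\[
\sum_i\psi(v_i-1)-\sum_i\psi(w_i-1)\geq-\sum_i(v_i-w_i)s_i\hat g(X_i)=0 .
\]
Jensen's inequality then gives $n\psi((W_j-n)/n)\leq\Lambda_j\ln\Lambda_j$. Since $W_j\geq\Lambda_j$ and $\ln\Lambda_j/\ln n\to\infty$, it follows that $W_j=(1+o(1))\Lambda_j$.

The functional $L(\cdot)$ is the support function of the convex hull of zero and the maps $g\mapsto-s_kg(X_k)$. Suppose that $s_ig(X_i)\leq AL(g)$ on $\Pol_{2p}$. By separation, there are $\gamma_k\geq0$ with $\sum_k\gamma_k\leq A$ and $s_ig(X_i)+\sum_k\gamma_ks_kg(X_k)=0$ on $\Pol_{2p}$. This is a nonnegative balancing vector with $i$th entry at least one and total at most $1+A$. Summing these vectors over $i$ and using Lemma \ref{le:norm}(c) gives $\ln\Lambda_{2p}\leq CN\ln^4n=o(p)$.

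Let $\beta_j=\sum_iw_i(1-\|X_i\|^2/r)/W_j$. The vector with entries $w_i\|X_i\|^2/(r(1-a)^2)$ balances $\Pol_{j-2}$. Its entries are at least one for units whose coordinates all exceed $1-a$ in absolute value. For every other unit, add the vector constructed above with $A$ from Lemma \ref{le:norm}(b). By Lemma \ref{le:large}, the total added mass is $o(\Lambda_{j-2})$. Therefore $\Lambda_{j-2}\leq(1+o(1))(1-\beta_j)\Lambda_j$, and so
\[
\beta_j\leq\ln\Lambda_j-\ln\Lambda_{j-2}+o(1),\qquad\frac1{p+1}\sum_{j=p}^{2p}\beta_j\leq\frac{2\ln\Lambda_{2p}}{p+1}+o(1)=o(1).
\]
Set $\beta_j=1$ if the weights do not exist. Since $0\leq\beta_j\leq1$, the average of the $E[\beta_j]$ is a deterministic sequence $\varepsilon_n\to0$. The sets $\mathcal G_n=\{j:E[\beta_j]\leq\sqrt{\varepsilon_n}\}$ have the stated properties, and inconsistency follows from Lemma \ref{le:stat}(a). \hfill$\square$

\section*{References}
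\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. \emph{Journal of Econometrics}, 113(2):231--263.

Brudnyi, Yu.\ A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya}, 7(2):345--356.

Cattaneo, M. D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies}, 86(3):1095--1122.

Chan, K. C. G., Yam, S. C. P., and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{Journal of the Royal Statistical Society B}, 78(3):673--700.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. \emph{SIAM Journal on Mathematical Analysis}, 23(4):970--983.

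Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y., and Yang, X. (2023). Optimal covariate balancing conditions in propensity score estimation. \emph{Journal of Business \& Economic Statistics}, 41(1):97--110.

Fr\"olich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. \emph{Journal of Econometrics}, 139(1):35--75.

Graham, B. S., de Xavier Pinto, C. C., and Egel, D. (2012). Inverse probability tilting for moment condition models with missing data. \emph{Review of Economic Studies}, 79(3):1053--1079.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Heiler, P. (2020). Efficient covariate balancing for the local average treatment effect. arXiv:2007.04346. Published in \emph{Journal of Business \& Economic Statistics} (2022). Result numbers refer to the arXiv version.

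Hirano, K., Imbens, G. W., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica}, 71(4):1161--1189.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. \emph{Journal of the Royal Statistical Society B}, 76(1):243--263.

Kuijlaars, A. B. J. (2023). Extremal polynomials on the $n$-grid. arXiv:2301.01591.

Kuijlaars, A. B. J. and Van Assche, W. (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. \emph{Journal of Approximation Theory}, 99(1):167--197.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. \emph{Sbornik: Mathematics}, 187(8):1213--1228.

Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. \emph{Annals of Mathematics}, 165(1):55--88.

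S{\l}oczy\'nski, T., Uysal, S. D., and Wooldridge, J. M. (2024). Abadie's kappa and weighting estimators of the local average treatment effect. arXiv:2204.07672.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \emph{Biometrika}, 107(1):93--105.

Xu, Z. and Zhang, X. (2024). Stability of least squares approximation under random sampling. arXiv:2407.10221.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{Annals of Statistics}, 47(2):965--993.
\endgroup

\end{document}
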